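# Maximum Deviation Curves in Arbitrary Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** Suppose that $m<n/2$ out of $n$ observations from an interval of length one are replaced by arbitrary values. Croux (1996) proved that the maximum deviation of an equivariant location estimator is at least $1/(\lceil n/m\rceil-2)$, and that this value is attained. We study orthogonally equivariant estimators in $\mathbb R^d$, with the good observations in a ball of diameter one. For each $r<n/2$ we construct an estimator whose maximum deviation is at most $(1+C\sqrt{r/n})\,m/(n-2r)$ for all $m\le r$ simultaneously, where $C$ is an absolute constant. The univariate bound is therefore asymptotically sharp as $m/n\to0$, uniformly in the dimension. For every $m<n/2$ it is sharp up to a factor $3/\sqrt2$, and it is attained when $m=1$ or $n=3m$. It cannot be attained when $d\ge2$ and the fractional part of $n/m$ lies in $(0,1/4]$. Under full affine equivariance, a finite maximum deviation requires $n>(d+1)m$, and the lower bound rises to $1/(\lceil n/m\rceil-d-1)$.

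**Key words:** Breakdown point, Maximum deviation, Minimax, Multivariate location, Smallest enclosing ball.

**AMS subject classifications:** 62F35, 62G35, 62H12

## 1 Introduction

A summary of a data cloud should move little when a few points are corrupted. For univariate data it is known exactly how little, and the best estimators are built from order statistics. Multivariate data have no natural ordering, and contaminants can attack from many directions. This article shows that, to first order in the fraction of contaminants, the extra directions cost nothing.

We consider estimators $T_n:(\mathbb R^d)^n\to\mathbb R^d$ that do not depend on the order of the observations and are *orthogonally equivariant*:

$$T_n(aUX+b)=aU\,T_n(X)+b \tag{1.1}$$

for all $a>0$, orthogonal matrices $U$ and vectors $b$. For $d=1$ this is ordinary affine equivariance. Write $|\cdot|$ for the Euclidean norm, $B(a,t)$ for the closed ball with center $a$ and radius $t$, and $N_m(X)$ for the data sets obtained from $X$ by replacing at most $m$ observations. The breakdown point of $T_n$ exceeds $r/n$ if $T_n$ is bounded on $N_r(X)$ for every $X$ (Donoho and Huber 1983). The maximum deviation curve of Croux (1996) extends to $\mathbb R^d$ as follows.

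**Definition:**

$$\operatorname{MDC}(m,T_n)=\sup\{|T_n(X)-T_n(X')|;\ X\subset B(0,\tfrac12),\ X'\in N_m(X)\}. \tag{1.2}$$

If the good observations lie in a ball of diameter $t$, then by (1.1) the estimate moves by at most $t\operatorname{MDC}(m,T_n)$. Let $M_d(m,n)$ be the infimum of (1.2) over all estimators satisfying (1.1). We always assume $1\le m<n/2$. Theorems 1 and 3 of Croux (1996) together say that

$$M_1(m,n)=\frac1{\lceil n/m\rceil-2}. \tag{1.3}$$

The same constant is the optimal one-round convergence factor found by Dolev et al. (1986) for approximate agreement on the line.

In higher dimensions, the closest result we know comes from distributed learning. Farhadkhani et al. (2022) show that the average of the $n-m$ observations with smallest diameter is within $\lambda\operatorname{diam}(S)$ of the mean of every subsample $S$ of size $n-m$, where $\lambda=2m/(n-m)$. Taking for $S$ the unchanged observations bounds its maximum deviation by $4m/(n-m)$. They also show that $\lambda\ge m/(n-m)$ for every rule, so this argument necessarily loses a factor of about two against (1.3). Smallest enclosing balls have recently been used by Melnyk (2026) and by Milentijević and Schmid (2026) to obtain constant contraction factors in multidimensional agreement protocols. Ke and Avella Medina (2026) compute the deviation of univariate M-estimators at a given data set. None of these results determines the leading constant of $M_d(m,n)$.

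Section 2 contains the main result. It gives, for every $d$ and every $r<n/2$, one estimator with

$$\operatorname{MDC}(m,T_n)\le\Big(1+C\sqrt{r/n}\Big)\frac m{n-2r}\qquad\text{for all } m\le r, \tag{1.4}$$

where $C$ is an absolute constant. In particular $M_d(m,n)/M_1(m,n)\to1$ as $m/n\to0$, uniformly in $d$. Section 3 shows that for $d\ge2$ the identity (1.3) fails for infinitely many $(m,n)$, and that no result like (1.4) holds for affine equivariant estimators. The examples of Section 4 give $M_d(m,n)\le(3/\sqrt2)M_1(m,n)$ in all cases, and $M_d(m,n)=M_1(m,n)$ when $m=1$ or $n=3m$.

## 2 An Estimator That Approaches the Lower Bound

The lower bound of Croux (1996, Lemma 1) holds in every dimension, with the same proof.

**Lemma 1.** *Let $m\le r<n/2$, and let $T_n$ satisfy (1.1) and have breakdown point larger than $r/n$. Then $T_n(X)=a$ whenever $n-r$ observations of $X$ equal $a$, and*

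$$\operatorname{MDC}(m,T_n)\ge1\Big/\Big\lceil\frac{n-2r}m\Big\rceil. \tag{2.1}$$

**Proof:** The data sets $t(X-a)$ belong to $N_r(\{0,\dots,0\})$, so $t(T_n(X)-a)$ is bounded as $t\to\infty$. This gives the first claim. Now let $e$ be a unit vector, and place $r$ observations at $-e/2$ and the others at $e/2$. Moving $n-2r$ observations from $e/2$ to $-e/2$, at most $m$ at a time, changes the estimate from $e/2$ to $-e/2$ in $\lceil(n-2r)/m\rceil$ steps. $\square$

The choice $r=m$ gives $M_d(m,n)\ge1/(\lceil n/m\rceil-2)$.

For a finite nonempty set $A$, let $c(A)$ and $R(A)$ be the center and radius of the smallest ball containing $A$. It is classical that this ball is unique, and that $c(A)$ is a convex combination of points of $A$ at distance $R(A)$ from it. Averaging $|x-a|^2$ with the weights of this combination gives

$$R(A)^2+|c(A)-a|^2\le\rho^2\qquad\text{if } A\subset B(a,\rho). \tag{2.2}$$

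Our construction rests on a geometric fact: when a point is added to $A$, its mirror image in the new center lies in the old ball, however remote the point is. Put

$$v(A,y)=y-2c(A\cup\{y\}).$$

**Lemma 2.** *For every finite nonempty $A$ and every $y\in\mathbb R^d$,*

$$|v(A,y)+c(A)|\le R(A). \tag{2.3}$$

*If $A\subset B(a,\rho)$, then also $|v(A,y)+a|\le\sqrt2\,\rho$.*

**Proof:** Write $c=c(A)$ and $R=R(A)$. If $y\in B(c,R)$, the ball does not change and (2.3) is immediate. Otherwise $R':=R(A\cup\{y\})>R$. As (2.3) is translation invariant, we may put the origin at $c(A\cup\{y\})$. Then

$$0=\lambda y+(1-\lambda)\bar x,$$

where $\bar x$ is a convex combination of points $x\in A$ with $|x|=R'$. For each of these points, $|x-c|^2\le R^2$ gives

$$2\langle x,c\rangle\ge H:=R'^2+|c|^2-R^2>0 .$$

Hence $2\langle\bar x,c\rangle\ge H$. In particular $\bar x\ne0$, so $\lambda>0$ and $|y|=R'$. From $\lambda R'=(1-\lambda)|\bar x|\le(1-\lambda)R'$ we get $\lambda\le1/2$. Therefore

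$$-2\langle y,c\rangle=\frac{1-\lambda}\lambda\,2\langle\bar x,c\rangle\ge H,$$

and $|y+c|^2\le R'^2+|c|^2-H=R^2$. This is (2.3). The last claim follows because $R+|c-a|\le\sqrt2\,\rho$ by (2.2). $\square$

Lemma 2 deals with one contaminant. To deal with many, we average over random subsamples and linearize the result, in the sense of von Mises (1947), at a robust pilot distribution. The general device is that of one-step estimation (Hampel et al. 1986).

Fix an integer $k\ge3$. All measures below have finite support, and $\|\mu\|=\sum_x|\mu\{x\}|$. Under $E_P$, the points $\xi_1,\xi_2,\dots$ are independent with distribution $P$. For probability distributions $P$ and $Q$ define

$$G(P)=\int x\,dP(x)-\frac2k\,E_P\,c(\{\xi_1,\dots,\xi_k\}),\qquad \psi_P(y)=E_P\,v(\{\xi_1,\dots,\xi_{k-1}\},y),$$

$$L(P,Q)=G(P)+\int\psi_P\,d(Q-P). \tag{2.4}$$

**Lemma 3.** *For all probability distributions $P,Q,Q'$,*

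$$|L(P,Q')-L(P,Q)|\le\|Q'-Q\|\;E_P\,R(\{\xi_1,\dots,\xi_{k-1}\}). \tag{2.5}$$

*If $P$ and $P'$ are supported by a common ball of radius $\rho$, then for every $Q$,*

$$|L(P',Q)-L(P,Q)|\le\sqrt2\,k\,\rho\,\|P'-P\|\,\max(\|P-Q\|,\|P'-Q\|). \tag{2.6}$$

**Proof:** The difference in (2.5) is $\int\psi_P\,d(Q'-Q)$. Since $Q'-Q$ has total mass zero, we may add the constant $E_P\,c(\{\xi_1,\dots,\xi_{k-1}\})$ to the integrand. Now apply (2.3).

For (2.6), put $P_t=P+t(P'-P)$ for $0\le t\le1$. Both $G(P_t)$ and $\psi_{P_t}(y)$ are polynomials in $t$. By symmetry in the $\xi_i$,

$$\frac d{dt}G(P_t)=\int\psi_{P_t}\,d(P'-P).$$

This cancels the term that arises from differentiating $Q-P_t$ in (2.4). What remains is

$$\frac d{dt}L(P_t,Q)=(k-1)\iint E_{P_t}\,v(\{\xi_1,\dots,\xi_{k-2},x\},y)\;d(P'-P)(x)\;d(Q-P_t)(y).$$

Adding the center of the common ball to the integrand does not change the integral. By Lemma 2, the integrand then has norm at most $\sqrt2\,\rho$, wherever $y$ lies. Finally, $\|Q-P_t\|\le\max(\|P-Q\|,\|P'-Q\|)$. Integrating over $t$ proves (2.6). $\square$

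The pilot must keep nearly all the data and must change little when one observation is replaced. Fix $r$ with $1\le r<n/2$, and set

$$\alpha=r/n,\qquad l=\min(r,\lceil n/2\rceil-r)\ge1,\qquad h=r+l .$$

The following inequalities will be used:

$$h\le2r,\qquad h-1<\frac n2,\qquad h\le n-r,\qquad 2\le\frac hl\le\frac{2n}{n-2r}. \tag{2.7}$$

For the last one, note that either $l=r$ and $h/l=2$, or $l\ge(n-2r)/2$ and $h/l=1+r/l\le n/(n-2r)$.

For a data set $Y=\{y_1,\dots,y_n\}$ the estimator is computed in three steps.

1. For $x\in\mathbb R^d$, let $\Delta_1(x)\ge\dots\ge\Delta_n(x)$ be the ordered distances $|x-y_i|$. Put
$$D(x)=\frac1l\sum_{i=r+1}^h\Delta_i(x),\qquad s=\min_xD(x).$$
2. Let $w(x)$ be the length of the set $\{t\in[2,3];\ D(x)\le ts\}$. The pilot $P_Y$ puts on each $y_i$ a mass proportional to $w(y_i)$.
3. With $Q_Y$ the empirical distribution of $Y$, set
$$T_n^{r,k}(Y)=\frac k{k-2}\,L(P_Y,Q_Y). \tag{2.8}$$

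The function $D$ is 1-Lipschitz and tends to infinity, so its minimum is attained at some point $p$. The ball $B(x,D(x))$ misses at most $h-1<n/2$ observations. Any two such balls therefore meet, which gives

$$|x-x'|\le D(x)+D(x'). \tag{2.9}$$

Points of $B(p,s)$ have $D\le2s$, and points with positive weight have $D\le3s$. Together with (2.9) this yields two properties:

(P1) All but at most $h-1$ observations have weight one. The total weight exceeds $n/2$.

(P2) $P_Y$ is supported by $B(p,4s)$.

In particular $P_Y$ is well defined, also when $s=0$. The weights are invariant under the transformations in (1.1), and a translation by $b$ adds $(1-2/k)b$ to $L$. Hence $T_n^{r,k}$ satisfies (1.1).

**Lemma 4.** *Suppose that at most $r-1$ observations of $Y$ lie outside $B(0,\frac12)$, and let $Y'\in N_1(Y)$. Write $P=P_Y$, $P'=P_{Y'}$ and $Q=Q_Y$. Then:*

(a) *$\|P-Q\|\le4\alpha$ and $\|P'-Q\|\le4\alpha$;*

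(b) *$E_{P'}R(\{\xi_1,\dots,\xi_{k-1}\})\le\frac12+3k\alpha$;*

(c) *$P$ and $P'$ are supported by a common ball whose radius $\rho$ satisfies $\rho\,\|P'-P\|\le360/(n-2r)$.*

**Proof:** Primes refer to $Y'$. Both data sets have at most $r$ observations outside $B(0,\frac12)$. Evaluating $D$ and $D'$ at the origin shows that

$$\sigma:=\max(s,s')\le\tfrac12 .$$

(a) An observation of weight one receives mass at least $1/n$ from its pilot. By (P1), each of $P$ and $P'$ thus shares mass at least $(n-h)/n$ with $Q$. Both norms are at most $2h/n\le4\alpha$.

(b) By (P1), $P'$ gives mass at most $2\alpha$ to the complement of $B(0,\frac12)$. So with probability at least $1-2k\alpha$, all the $\xi_i$ lie in that ball and their radius is at most $\frac12$. By (P2) their radius never exceeds $4s'\le2$. The expectation is therefore at most $\frac12+\frac32\cdot2k\alpha$.

(c) Fix $x$. The distances from $x$ to the points of $B(0,\frac12)$ lie in an interval of length at most one. At most $r-1$ observations of $Y$ give distances outside this interval, so it contains $\Delta_r(x),\dots,\Delta_{n-r+1}(x)$. Replacing one observation gives $\Delta_{i+1}\le\Delta_i'\le\Delta_{i-1}$. Summing over $r+1\le i\le h$,

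$$-\frac{\Delta_{r+1}-\Delta_{h+1}}l\le D'-D\le\frac{\Delta_r-\Delta_h}l .$$

Since $h+1\le n-r+1$, we obtain, with $\eta=1/l$,

$$\sup_x|D'(x)-D(x)|\le\eta\qquad\text{and}\qquad|s'-s|\le\eta. \tag{2.10}$$

Applying (2.9) to $Y'$ gives $|p-p'|\le D'(p)+D'(p')\le2\sigma+\eta$. By (P2), both pilots are supported by the ball with center $(p+p')/2$ and radius

$$\rho=5\sigma+\eta/2\le3 .$$

Next we compare the weights. The two sets whose lengths define $w(x)$ and $w'(x)$ are empty or are intervals ending at 3, so one contains the other. By symmetry, suppose that the first is the larger. For $t$ in their difference,

$$ts-D(x)\ge0>ts'-D'(x),$$

and by (2.10) the two outer expressions differ by at most $4\eta$. Each of them is thus confined to a fixed interval of length $4\eta$. As functions of $t$ they have slopes $s$ and $s'$. It follows that

$$|w(x)-w'(x)|\le\theta:=\min(1,4\eta/\sigma),$$

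where $\theta=1$ if $\sigma=0$. In all cases $\rho\theta\le21\eta$.

Let $\mu$ and $\mu'$ be the pilots before normalization. The replaced observation contributes at most 2 to $\|\mu'-\mu\|$. By (P1), at most $2h$ of the other observations change weight. Using (2.7),

$$\rho\,\|\mu'-\mu\|\le\rho\,(2+2h\theta)\le6+42\,\frac hl\le45\,\frac hl\le\frac{90\,n}{n-2r}.$$

Finally, $\|P'-P\|\le2\|\mu'-\mu\|/\|\mu\|\le4\|\mu'-\mu\|/n$, which proves (c). $\square$

**Theorem 1.** *For every dimension $d$, every $k\ge3$ and all $1\le m\le r<n/2$,*

$$\operatorname{MDC}(m,T_n^{r,k})\le\frac k{k-2}\Big(1+2100\,\frac{kr}n\Big)\frac m{n-2r}. \tag{2.11}$$

*In particular, there is an absolute constant $C$ such that $T_n^r:=T_n^{r,k}$ with $k=\lceil\sqrt{n/r}\,\rceil+2$ satisfies*

$$\operatorname{MDC}(m,T_n^r)\le\Big(1+C\sqrt{r/n}\Big)\frac m{n-2r}\qquad\text{for all } m\le r. \tag{2.12}$$

**Proof:** Let $X\subset B(0,\frac12)$ and $X'\in N_m(X)$. Pass from $X$ to $X'$ by replacing one observation at a time. Each step goes from some $Y$ to some $Y'$ as in Lemma 4. With $Q'=Q_{Y'}$ we have $\|Q'-Q\|\le2/n$, and Lemmas 3 and 4 give

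$$\begin{aligned}
|L(P',Q')-L(P,Q)|&\le|L(P',Q')-L(P',Q)|+|L(P',Q)-L(P,Q)|\\
&\le\frac2n\Big(\frac12+3k\alpha\Big)+\sqrt2\,k\cdot\frac{360}{n-2r}\cdot4\alpha\\
&\le\frac{1+2100\,k\alpha}{n-2r}.
\end{aligned}$$

Adding at most $m$ steps and multiplying by $k/(k-2)$ proves (2.11). For the stated choice of $k$ we have $k/(k-2)\le1+2\sqrt\alpha$ and $k\alpha\le\sqrt\alpha+3\alpha\le4\sqrt\alpha$. This gives (2.12). $\square$

**Corollary 1:** Taking $r=m$ in Lemma 1 and Theorem 1 yields

$$\frac1{\lceil n/m\rceil-2}\le M_d(m,n)\le\Big(1+C\sqrt{m/n}\Big)\frac m{n-2m}.$$

Hence $M_d(m,n)=\frac mn\big(1+O(\sqrt{m/n})\big)$ as $m/n\to0$, uniformly in $d$.

**Corollary 2:** When $\alpha=r/n$ is small, the whole curve of $T_n^r$ is nearly optimal. By (2.1), every estimator satisfying (1.1) with breakdown point above $r/n$ has maximum deviation at least $m/(n-2r+m)$. The curve of $T_n^r$ exceeds this by a factor of at most $(1+C\sqrt\alpha)(1-\alpha)/(1-2\alpha)$, simultaneously for all $m\le r$.

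Consider also the sensitivity $\gamma(T)=\limsup_n n\operatorname{MDC}(1,T_n)$ of Croux (1996). For fixed $0<\alpha<1/2$, the sequence $T_n^{\lfloor\alpha n\rfloor}$ has asymptotic breakdown point at least $\alpha$ and

$$\frac1{1-2\alpha}\le\gamma(T)\le\frac{1+C\sqrt\alpha}{1-2\alpha}.$$

The left-hand side is the univariate optimum.

**Corollary 3:** Let $M_d^*(m,n)$ be the minimax deviation when the good observations are only required to have mutual distances at most one. Then

$$M_d^*(m,n)\le\sqrt2\,\Big(1+C\sqrt{m/n}\Big)\frac m{n-2m},$$

and $M_d^*(m,n)\ge\sqrt2\,m/n$ whenever $m$ divides $n$ and $d\ge n/m$. So $\sqrt2$ is the sharp dimension-free leading constant for this normalization.

Indeed, by the theorem of Jung (1901) such data lie in a ball of diameter $\sqrt2$, which gives the upper bound. For the lower bound, let $X$ consist of $m$ copies of each of $e_1/\sqrt2,\dots,e_{n/m}/\sqrt2$, with the $e_i$ orthonormal. Every isometry that preserves $X$ fixes $T_n(X)$, so $T_n(X)$ is the mean of $X$. The same holds after $e_1$ is replaced by $-e_1$, and this moves the mean by $\sqrt2\,m/n$.

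## 3 Dimension versus Maximum Deviation

One might hope that (1.3) holds exactly in every dimension. This already fails in the plane.

**Theorem 2.** *Let $d\ge2$ and $n=qm+j$, with integers $q\ge2$ and $1\le j\le m/4$. Then*

$$M_d(m,n)\ge\frac1{q-1-\frac1{8q-2}}>\frac1{q-1}=M_1(m,n). \tag{3.1}$$

**Proof:** Let $T_n$ satisfy (1.1), with $M=\operatorname{MDC}(m,T_n)<\infty$. Take unit vectors $u_1,u_2,u_3$ with sum zero, and put $t=2q-\frac12$ and $b_i=-tu_i$. Let $Z$ consist of

- $j$ copies of each of $b_1,b_2,b_3$,
- $m-2j$ copies of each of $u_1$ and $u_2$,
- $(q-2)m+2j$ copies of $u_3$.

These are $n$ observations in total.

For each $i$, form $Z_i^1,\dots,Z_i^{q-1}$ from $Z$ by moving observations to $b_i$, $m$ at a time. Move first the copies of the other two $b$'s, then the copies of $u_i$, and then any others. The last data set has $n-m$ observations at $b_i$, so its estimate is $b_i$ by Lemma 1. If $Z_i^\nu$ lies in a ball of diameter $\delta_i^\nu$, it follows that

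$$\langle u_i,T_n(Z)\rangle+t\le|T_n(Z)-b_i|\le M\sum_{\nu=1}^{q-1}\delta_i^\nu. \tag{3.2}$$

For $i=1,2$, no copy of $u_i$ is left after the first step. For $i=3$, none is left after the last step, because $4j\le m$. Hence $2q-1$ of the data sets $Z_i^\nu$ lie in a triangle formed by $b_i$ and the two $u$'s other than $u_i$. This isosceles triangle has base $\sqrt3$ and height $t-\frac12=2q-1$, so its circumscribed circle has diameter

$$t-\frac12+\frac3{4(2q-1)}.$$

The other $q-2$ data sets lie in the ball having the segment $[b_3,u_3]$ as a diameter, whose length is $t+1$. Summing (3.2) over $i$ and using $u_1+u_2+u_3=0$,

$$3t\le M\Big[(2q-1)\Big(t-\frac12\Big)+\frac34+(q-2)(t+1)\Big]=M\Big[3(q-1)t-\frac34\Big].$$

Since $4t=8q-2$, this is (3.1). $\square$

For $d=1$, condition (1.1) is the same as equivariance under all nonsingular affine maps. In higher dimensions the latter requirement is stronger, and the dimension enters the lower bound.

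**Proposition 1.** *Let $T_n$ be equivariant under all nonsingular affine maps of $\mathbb R^d$. If $n\le(d+1)m$, then $\operatorname{MDC}(m,T_n)=\infty$. Otherwise*

$$\operatorname{MDC}(m,T_n)\ge\frac1{\lceil n/m\rceil-d-1}. \tag{3.3}$$

*This bound is attained when $(d+1)m<n\le(d+2)m$.*

**Proof:** Suppose that $M=\operatorname{MDC}(m,T_n)$ is finite. Let $f$ be a nonconstant affine function whose values on $X$ lie in an interval of length $t\ge0$. Change coordinates so that $f$ is the first one, and shrink the others by a factor tending to zero. This shows that

$$|f(T_n(X'))-f(T_n(X))|\le tM\qquad\text{for } X'\in N_m(X). \tag{3.4}$$

If $X$ lies in a hyperplane, then so does $T_n(X)$, by reflection. By (3.4) with $t=0$, the same conclusion holds when only $n-m$ observations lie in the hyperplane.

Take a simplex with vertices $a_0,\dots,a_d$ and barycentric coordinates $f_0,\dots,f_d$. For data on the vertices, we have just seen that $f_i(T_n)=0$ whenever $a_i$ carries at most $m$ observations. If $n\le(d+1)m$, this can be arranged for all $i$ at once, contradicting $\sum f_i=1$.

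Otherwise, put $m$ observations on each of $a_1,\dots,a_d$ and $n-dm$ on $a_0$. Then $f_0(T_n)=1$. Move observations from $a_0$ to $a_1$, $m$ at a time. After $\lceil n/m\rceil-d-1$ steps at most $m$ remain, and $f_0(T_n)=0$. Now (3.4) with $t=1$ gives (3.3).

For the last claim, intersect the convex hulls of all subsamples of size $n-m$. This is the safe area of Mendes et al. (2015), and Helly's theorem shows that it is nonempty when $n>(d+1)m$. Its centroid is affine equivariant and stays in the convex hull of the good data. Its maximum deviation is therefore at most one. $\square$

## 4 Examples

The constant $C$ in Theorem 1 is large, and we have not tried to optimize it. For moderate values of $m/n$, the following simpler estimators give better bounds. Each of them satisfies (1.1).

**Example 1:** For $n\ge3$ put

$$T_n(X)=\frac1{n-2}\Big(\sum_{i=1}^nx_i-2c(X)\Big).$$

On the line this removes the smallest and the largest observation. Suppose that $y$ is replaced by $y'$, and let $A$ be the remaining observations. The estimate changes by $(v(A,y')-v(A,y))/(n-2)$. By (2.3), this has norm at most $2R(A)/(n-2)$. Thus $\operatorname{MDC}(1,T_n)=1/(n-2)$ in every dimension.

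**Example 2:** Among all $\beta\in[0,1]^n$ with $\sum\beta_i=2m$, consider those that maximize $\min_c\sum\beta_i|x_i-c|$. This is the dual of the centrum problem of facility location, which minimizes the sum of the $2m$ largest distances (Slater 1978; Ogryczak and Tamir 2003). The maximizers form a compact convex set. Take the one of smallest norm and define the trimmed mean

$$\operatorname{CT}_n^m(X)=\frac1{n-2m}\sum_{i=1}^n(1-\beta_i)x_i .$$

**Proposition 2.** *In every dimension, $\operatorname{MDC}(m,\operatorname{CT}_n^m)\le\sqrt2\,m/(n-2m)$. If $n=3m$, then $\operatorname{MDC}(m,\operatorname{CT}_n^m)=1$.*

**Proof:** The minimum over $c$ may be restricted to the convex hull of the data. By the minimax theorem there is a $c$ such that $(\beta,c)$ is a saddle point. Write $s_i=|x_i-c|$. Optimality of $c$ gives vectors $u_i$ with

$$|u_i|\le1,\qquad x_i-c=s_iu_i,\qquad\sum\beta_iu_i=0.$$

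Optimality of $\beta$ gives $t\ge0$ such that $s_i\ge t$ when $\beta_i>0$, and $s_i\le t$ when $\beta_i<1$.

Let $J$ be any set of $m$ indices, let $I$ be its complement, and define $W$ by

$$mW=\sum_I\beta_ix_i-\sum_J(1-\beta_i)x_i .$$

The coefficients on the right add up to $m$, and

$$(n-2m)\operatorname{CT}_n^m=\sum_Ix_i-mW. \tag{4.1}$$

We claim that for every $a\in\mathbb R^d$,

$$m|W-a|^2+\sum_J(1-\beta_i)|x_i-a|^2\le\sum_I\beta_i|x_i-a|^2. \tag{4.2}$$

The difference of the two sides does not depend on $a$, so we may take $a=c$. Choose a unit vector $e$ with $\langle e,W-c\rangle=|W-c|$, and put $p_i=\beta_i(1+\langle e,u_i\rangle)/2$. Then $0\le p_i\le\beta_i$, $\beta_i\langle e,u_i\rangle\le p_i$, and $\sum_Ip_i\le m$. Using $\sum_I\beta_iu_i=-\sum_J\beta_iu_i$,

$$m|W-c|\le\sum_I\beta_i(s_i-t)\langle e,u_i\rangle+t\sum_J\beta_i+t\sum_J(1-\beta_i)\le mt+\sum_Ip_i(s_i-t).$$

The right-hand side is $m$ times a convex combination of $t$ and the $s_i$. By convexity of the square,

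$$m|W-c|^2\le mt^2+\sum_I\beta_i(s_i^2-t^2)=\sum_I\beta_is_i^2-t^2\sum_J(1-\beta_i).$$

This implies (4.2), since $s_i\le t$ whenever $\beta_i<1$.

Now let $X\subset B(0,\frac12)$ and $X'\in N_m(X)$, and let $J$ contain the replaced indices. For both data sets, (4.2) with $a=0$ gives $|W|^2\le1/2$. The first claim follows from (4.1).

If $n=3m$, abbreviate $T=\operatorname{CT}_n^m$. By convexity, $m|T-a|^2\le\sum_{i=1}^n(1-\beta_i)|x_i-a|^2$. Combining this with (4.2),

$$m|T-a|^2+m|W-a|^2\le\sum_I|x_i-a|^2.$$

Take for $a$ the mean of the $2m$ observations indexed by $I$. Then $W-a=a-T$ by (4.1), and the right-hand side is at most $2m/4$. Hence $|T-a|\le\frac12$ for both data sets, so the deviation is at most one. Lemma 1 gives equality. $\square$

For $n>3m$, average $\operatorname{CT}_{3m}^m$ over all subsamples of size $3m$. Each subsample contains at most $m$ replaced observations, so $M_d(m,n)\le1$ whenever $n\ge3m$.

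**Example 3:** Take the center of the smallest ball containing $n-m$ observations, and average the centers in case of ties. This is a multivariate form of the LMS estimator of Rousseeuw (1984), and the univariate argument of Croux (1996, Proposition 2) carries over. For good data in $B(0,\frac12)$, the estimate lies in that ball. After $m$ replacements, every minimizing ball has radius at most $\frac12$ and contains a good observation, so its center has norm at most one. The maximum deviation is therefore at most $3/2$.

Together, the examples cover the full range of contamination.

**Theorem 3.** *For every $d$ and all $1\le m<n/2$,*

$$\frac1{\lceil n/m\rceil-2}\le M_d(m,n)\le\frac3{\sqrt2}\cdot\frac1{\lceil n/m\rceil-2}.$$

*The left inequality is an equality when $m=1$ or $n=3m$.*

**Proof:** The lower bound is Lemma 1, and the equality cases are Example 1 and Proposition 2. For the upper bound put $q=\lceil n/m\rceil$. If $q=3$, Example 3 is within a factor $3/2$ of the lower bound. If $q=4$, the bound $M_d(m,n)\le1$ is within a factor 2. If $q\ge5$, then $n/m>q-1$, and Proposition 2 is within a factor $\sqrt2\,(q-2)/(q-3)\le3/\sqrt2$. $\square$

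The exact value of $M_d(m,n)$ for $d\ge2$ remains open outside these equality cases. Theorem 2 shows that it differs from $M_1(m,n)$ in general. We do not know whether the two agree whenever $m$ divides $n$, or whether the term $\sqrt{r/n}$ in Theorem 1 can be replaced by $r/n$.

## References

Croux, C. (1996), "Maximum Deviation Curves for Location Estimators," *Statistics*, 28, 285–305.

Dolev, D., Lynch, N.A., Pinter, S.S., Stark, E.W., and Weihl, W.E. (1986), "Reaching Approximate Agreement in the Presence of Faults," *Journal of the ACM*, 33, 499–516.

Donoho, D.L., and Huber, P.J. (1983), "The Notion of Breakdown Point," in *A Festschrift for Erich Lehmann*, Wadsworth, Belmont.

Farhadkhani, S., Guerraoui, R., Gupta, N., Pinot, R., and Stephan, J. (2022), "Byzantine Machine Learning Made Easy by Resilient Averaging of Momentums," *International Conference on Machine Learning*; arXiv:2205.12173.

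Hampel, F.R., Ronchetti, E.M., Rousseeuw, P.J., and Stahel, W.A. (1986), *Robust Statistics: The Approach Based on Influence Functions*, Wiley, New York.

Jung, H. (1901), "Über die kleinste Kugel, die eine räumliche Figur einschliesst," *Journal für die reine und angewandte Mathematik*, 123, 241–257.

Ke, T., and Avella Medina, M. (2026), "The Threshold Breakdown Point," arXiv:2605.04317.

Melnyk, D. (2026), "Faster Convergence of Multidimensional Approximate Agreement via Smallest Enclosing Balls," arXiv:2609.01490.

Mendes, H., Herlihy, M., Vaidya, N., and Garg, V.K. (2015), "Multidimensional Agreement in Byzantine Systems," *Distributed Computing*, 28, 423–441.

Milentijević, T., and Schmid, S. (2026), "Fast Multidimensional Approximate Agreement with Optimal Resilience Using Ball Validity," arXiv:2609.07599.

Ogryczak, W., and Tamir, A. (2003), "Minimizing the Sum of the k Largest Functions in Linear Time," *Information Processing Letters*, 85, 117–122.

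Rousseeuw, P.J. (1984), "Least Median of Squares Regression," *Journal of the American Statistical Association*, 79, 871–880.

Slater, P.J. (1978), "Centers to Centroids in Graphs," *Journal of Graph Theory*, 2, 209–222.

von Mises, R. (1947), "On the Asymptotic Distribution of Differentiable Statistical Functions," *Annals of Mathematical Statistics*, 18, 309–348.
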